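\documentclass[aps]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{How many clusters can Survey Propagation count?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The complexity $\Sigma$ computed by Survey Propagation (SP) is known to be a Bethe approximation to the entropy of the covers of a formula, the configurations in $\{-1,*,1\}^N$ that satisfy a local equilibrium condition. We study how large these quantities can be over all formulas with at most $K$ literals per clause. An identity expressing $\Sigma$ through mutual informations gives $\Sigma\le N\ln[2K/(K+1)]$ at every contradiction-free SP fixed point, stable or not. As $K\to\infty$, the supremum per variable is $\ln2-(\ln K+\ln\ln K+1-\ln2+o(1))/K$ for the complexity, $\ln2-(\ln K+1+o(1))/K$ for the Bethe entropy, and $\ln3-\Theta(\ln K/K)$ for the true entropy. For large $K$ we obtain formulas of logarithmic girth with exponentially more isolated solutions than any SP fixed point predicts. When the clause length is unrestricted, the largest possible number of covers is $\Theta(3^N/N^{3/2})$.
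\end{abstract}

\maketitle

\section{Introduction}

Statistical physics and combinatorics have approached the satisfiability problem through the same object, the set of clusters into which the solutions of a formula split. In physics their logarithmic number is estimated by the complexity $\Sigma$ of Survey Propagation (SP)~\cite{MZ,BMZ}, whose vanishing locates the satisfiability threshold of random formulas~\cite{MMZ}. This prediction for the threshold has been proved for large clause length by Ding, Sly and Sun~\cite{DSS}, following~\cite{CP}, and for every $K\ge3$ in a recent preprint of Achlioptas and Vorobyev~\cite{AV}. In combinatorics one asks for the largest count over all formulas. Paturi, Pudl\'ak and Zane~\cite{PPZ} showed that a $K$-SAT formula on $N$ variables has at most $2^{N-N/K}$ isolated solutions, a value attained by disjoint parity constraints.

Braunstein and Zecchina~\cite{BZ} gave $\Sigma$ a meaning on every finite formula. They introduced a local equilibrium condition on $\{-1,*,1\}^N$, whose solutions are now called covers, and showed that SP is a form of Belief Propagation (BP) for covers and that $\Sigma$ is the corresponding Bethe entropy (see also~\cite{MMW}). Three quantities are thus attached to a formula: the complexity $\Sigma$ of an SP fixed point, the Bethe entropy $S$ of a locally consistent family of marginals (``beliefs''), and the logarithm of the true number $Z$ of covers. Later work on covers has concentrated on random formulas~\cite{AR,MS,KSS,CP}. For arbitrary formulas, the observation in~\cite{BZ} that two covers are never at Hamming distance one gives $Z\le3^{N-1}$. We are not aware of a sharp general bound on any of the three quantities.

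Our aim is to find such bounds, and with them the limits of the identification of these quantities. Throughout, a $K$-SAT formula has between $1$ and $K$ literals in each clause, on distinct variables. SP fixed points are understood to be contradiction-free, so that $\Sigma$ is defined, but need not be stable. Clusters are the connected components of the solution set under single flips; an isolated solution is then both a cluster and a cover. We prove four statements.

{\it
\begin{itemize}
\item[{\bf (I)}] On every $K$-SAT formula, all SP fixed points and all beliefs satisfy
\[
\Sigma\le N\ln\frac{2K}{K+1},\qquad S\le N\ln\frac{2K}{K+1}.
\]

\item[{\bf (II)}] Take suprema over all $K$-SAT formulas of all sizes, and over their SP fixed points or their beliefs respectively. As $K\to\infty$,
\begin{align}
\sup\frac{\Sigma}{N}&=\ln2-\frac{\ln K+\ln\ln K+1-\ln2+o(1)}{K},\label{supSP}\\
\sup\frac{S}{N}&=\ln2-\frac{\ln K+1+o(1)}{K}.\label{supB}
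\end{align}
Both values are reached, up to $o(1/K)$, on regular formulas of arbitrarily large girth.

\item[{\bf (III)}] For every sufficiently large fixed $K$ and all large $N$ there is a $K$-SAT formula whose factor graph has girth $\Omega(\ln N)$ and which has at least
\[
\left[2(1-1/K)K^{-1/K}\right]^N e^{-O(\sqrt N)}
\]
isolated solutions. Its clauses have $K$ literals, apart from $O(\sqrt N)$ unit clauses. At every SP fixed point, $e^\Sigma$ is smaller than this number by a factor of at least $\exp[N(\ln\ln K-1)/K]$.

\item[{\bf (IV)}] With clauses of unrestricted length, the maximum of $Z$ over formulas on $N$ variables is $\Theta(3^N/N^{3/2})$. Over $K$-SAT formulas, as $K\to\infty$,
\begin{equation}
\ln3-(1+o(1))\frac{\ln K}{K}\le\sup\frac{\ln Z}{N}\le\ln3-\left(\frac23-o(1)\right)\frac{\ln K}{K}.\label{supZ}
\end{equation}
\end{itemize}
}

Although the extended space has three states per variable, the Bethe approximation therefore never reports more than one bit per variable. It can miss a factor $(3/2-o_K(1))^N$ of the covers, whatever beliefs are used. For 3-SAT it never exceeds $(3/2)^N$, while $4^{N/3}\simeq1.587^N$ clusters are possible. Statement {\bf (III)} shows that for large $K$ the count made by SP does not become exact when short loops are excluded, even with the best choice of fixed point.

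The argument rests on a decomposition of the Bethe entropy into one positive term per variable and two kinds of correlation costs. SP fixed points pay only one of the two kinds. An inequality for a single clause then reduces the optimization over all formulas to a problem about a single variable.

\section{Survey Propagation, local equilibrium and K-SAT}

We label variables by $i$ and clauses by $a$, and write $n_a$ for the length of $a$. The two literals of $i$ are denoted by $\ell$ and $\bar\ell$. A configuration $s\in\{-1,*,1\}^N$ makes each literal true, false or $*$. A clause \emph{supports} $\ell$ if $\ell$ is true and all the other literals of the clause are false. The local equilibrium condition of~\cite{BZ}, which defines a \emph{cover}, consists of two requirements:
\begin{itemize}
\item[(a)] every clause has a true literal or at least two $*$ literals;
\item[(b)] every true literal is supported by some clause.
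\end{itemize}

The Bethe approximation of~\cite{BZ} is written in terms of the tuples $t_a=(s_i)_{i\in a}$ and $T_i=(t_a)_{a\ni i}$. \emph{Beliefs} are probability laws for all the $t_a$ and $T_i$ such that the law of $t_a$ is a marginal of the law of $T_i$ whenever $i\in a$. The law of $T_i$ must respect the condition at $i$: its tuples agree on $s_i$, none is entirely false, and $i$ is the only non-false variable of some tuple exactly when $s_i\ne*$. A variable in no clause has $s_i=*$. With $H$ the Shannon entropy in natural units,
\begin{equation}
S=\sum_iH(T_i)-\sum_a(n_a-1)H(t_a).\label{S}
\end{equation}
Every BP fixed point on the dual graph of~\cite{BZ} provides beliefs. We allow all beliefs, whether or not they come from a fixed point.

The SP equations involve numbers $\eta_{a\to\ell}\in[0,1]$ for $\ell\in a$. Let $\pi_\ell=\prod_{a\ni\ell}(1-\eta_{a\to\ell})$, and let $\pi_{\ell\to a}$ be the same product without the factor $a$. The equations are
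\begin{equation}
\eta_{a\to\ell}=\prod_{\ell'\in a\setminus\ell}\gamma_{\ell'\to a},\qquad
\gamma_{\ell\to a}=\frac{(1-\pi_{\bar\ell})\,\pi_{\ell\to a}}{\pi_{\bar\ell}+(1-\pi_{\bar\ell})\,\pi_{\ell\to a}}.\label{SP}
\end{equation}
Put $w_i=\pi_\ell+\pi_{\bar\ell}-\pi_\ell\pi_{\bar\ell}$ and $z_a=1-\prod_{\ell\in a}\gamma_{\ell\to a}$. A fixed point is \emph{contradiction-free} if all $w_i>0$. Then all $z_a>0$ as well (Appendix~\ref{appA}), and the complexity is
\begin{equation}
\Sigma=\sum_i\ln w_i-\sum_a(n_a-1)\ln z_a.\label{Sigma}
\end{equation}

\section{Bethe entropy as mutual information}

We keep two bits on each edge, as in the request and warning descriptions of~\cite{KSS,AV}. Let $F_\ell$ indicate that $\ell$ is false, and let $U_{a\ell}$ indicate that $a$ supports $\ell$. Write
\[
F_a=(F_\ell)_{\ell\in a},\qquad U_\ell=(U_{a\ell})_{a\ni\ell},\qquad e_{a\ell}=(F_\ell,U_{a\ell}).
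\]
At a clause, $F_a$ is not all ones and $U_{a\ell}=\prod_{\ell'\in a\setminus\ell}F_{\ell'}$. At a variable, at least one of $U_\ell,U_{\bar\ell}$ is zero, and $\ell$ is true exactly when $U_\ell\ne0$. Hence $e_{a\ell}$ can be read from either end of its edge.

By \emph{reduced beliefs} we mean laws for the vectors $F_a$ and the pairs $(U_\ell,U_{\bar\ell})$ that obey these rules and agree on every $e_{a\ell}$. Their entropy is
\begin{equation}
B=\sum_aH(F_a)+\sum_iH(U_\ell,U_{\bar\ell})-\sum_a\sum_{\ell\in a}H(e_{a\ell}).\label{B}
\end{equation}
Appendix~\ref{appA} proves two facts. Any beliefs induce reduced beliefs with $S\le B$. Any SP fixed point induces reduced beliefs with $\Sigma=B$, under which the $U_{a\ell}$, $a\ni\ell$, are independent with means $\eta_{a\to\ell}$ given $F_\ell=0$. It is therefore enough to bound $B$.

Define the non-negative quantities
\begin{align*}
I_i&=H(F_\ell)+H(F_{\bar\ell})-H(s_i),\\
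D_a&=\sum_{\ell\in a}H(F_\ell)-H(F_a),\\
D_\ell&=\sum_{a\ni\ell}H(U_{a\ell}|F_\ell)-H(U_\ell|F_\ell).
\end{align*}
Since $s_i$ and $(F_\ell,F_{\bar\ell})$ determine each other, $I_i$ is the mutual information between two bits, and is at most $\ln2$. The term $D_a$ is the relative entropy of the law of $F_a$ with respect to the product of its marginals, and $D_\ell$ is the conditional analogue for $U_\ell$. We claim that
\begin{equation}
B=\sum_iI_i-\sum_aD_a-\sum_\ell D_\ell.\label{identity}
\end{equation}
Indeed, substituting $H(e_{a\ell})=H(F_\ell)+H(U_{a\ell}|F_\ell)$ in Eq.~(\ref{B}) produces the two negative sums and leaves, for each variable,
\begin{equation}
H(U_\ell,U_{\bar\ell})-H(U_\ell|F_\ell)-H(U_{\bar\ell}|F_{\bar\ell}).\label{rest}
\end{equation}
Given $s_i$, at most one of $U_\ell,U_{\bar\ell}$ is random, so the first term is $H(s_i)+H(U_\ell|s_i)+H(U_{\bar\ell}|s_i)$. The pair $(F_\ell,U_\ell)$ determines $s_i$, so $H(U_\ell|F_\ell)=H(s_i|F_\ell)+H(U_\ell|s_i)$. Thus (\ref{rest}) equals
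\begin{equation}
H(s_i)-H(s_i|F_\ell)-H(s_i|F_{\bar\ell})=I_i,\label{Ialt}
\end{equation}
which proves the claim. At an SP fixed point all $D_\ell$ vanish, and we obtain an exact formula for the complexity:
\begin{equation}
\Sigma=\sum_iI_i-\sum_aD_a.\label{SigmaI}
\end{equation}

\subsection{The cost of a support}

Let $f_\ell$ and $c_{a\ell}$ be the means of $F_\ell$ and $U_{a\ell}$. Choose weights $\theta_{a\ell}\ge0$ with $\sum_{\ell\in a}\theta_{a\ell}\le1$, vanishing unless $0<f_\ell<1$. Then
\begin{equation}
D_a\ge\sum_{\ell\in a}r_{a\ell},\qquad r_{a\ell}=c_{a\ell}\ln\left(1+\frac{\theta_{a\ell}f_\ell}{1-f_\ell}\right),\label{clause}
\end{equation}
where $r_{a\ell}=0$ if $\theta_{a\ell}=0$.

To see this, let $Q$ be the product of the marginals of $F_a$ and let $p=\prod_{\ell\in a}f_\ell$. Define $g$ to be $0$ on the all-false pattern, $1+\theta_{a\ell}f_\ell/(1-f_\ell)$ on the pattern in which only $\ell$ is non-false (when $\theta_{a\ell}>0$), and $1$ elsewhere. Its mean under $Q$ is $1-p+p\sum_\ell\theta_{a\ell}\le1$. Gibbs' inequality gives $D_a\ge\mathbb E\ln g(F_a)$, which is Eq.~(\ref{clause}).

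Every cost in Eq.~(\ref{identity}) can now be charged to a variable:
\begin{equation}
B\le\sum_i\varphi_i,\qquad
\varphi_i=I_i-D_\ell-D_{\bar\ell}-\sum_{a\ni\ell}r_{a\ell}-\sum_{a\ni\bar\ell}r_{a\bar\ell}.\label{phi}
\end{equation}

To prove {\bf (I)}, take $\theta_{a\ell}=1/K$ wherever allowed. Write $f=f_\ell$, $f'=f_{\bar\ell}$, $\rho=1-f-f'$ and $\beta=1-1/K$. If $f$ or $f'$ is $0$ or $1$, then $\varphi_i\le I_i=0$. Otherwise we use $\sum_ac_{a\ell}\ge f'$, which holds because a true literal has a support, together with
\[
I_i=\rho\ln\rho-(1-f)\ln(1-f)-(1-f')\ln(1-f').
\]
The result is
\[
\varphi_i\le\rho\ln\frac{\rho}{(1-f)(1-f')}-f'\ln(1-\beta f)-f\ln(1-\beta f').
\]
The first term is not positive. The rest increases with $f$ and $f'$, so we may assume $f+f'=1$. By concavity of the logarithm it is then at most
\[
\ln\left(\frac{f'}{1-\beta f}+\frac{f}{1-\beta f'}\right)=\ln\frac{1-\beta+2\beta ff'}{1-\beta+\beta^2ff'}.
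\]
This increases with $ff'\le1/4$, and at $ff'=1/4$ it equals $-\ln(1-\beta/2)=\ln[2K/(K+1)]$. Statement {\bf (I)} follows.

\section{Largest entropy and largest complexity}

We now prove the upper bounds in {\bf (II)}. The matching examples are computed in Appendix~\ref{appB}. Put $L=\ln K$ and take $K$ large; all error terms in this argument depend on $K$ only. We bound each $\varphi_i$ separately, and may disregard any variable with $\varphi_i\le\ln2-2L/K$.

Call $i$ \emph{balanced} if $I_i>\ln2-2L/K$. Only these variables need attention. Since $I_i\le H(F_\ell)\le\ln2-2(f_\ell-1/2)^2$, both literals of a balanced variable satisfy
\begin{equation}
|f_\ell-1/2|\le\sqrt{L/K}.\label{balanced}
\end{equation}
For an edge of such a variable put $\eta_{a\ell}=c_{a\ell}/(1-f_\ell)$, the probability of a support given $F_\ell=0$. Call the edge \emph{heavy} if $\eta_{a\ell}>K^{-1/4}$. A clause supports at most one literal at a time, so $\sum_{\ell\in a}c_{a\ell}\le1$ and the clause has at most $3K^{1/4}$ heavy edges. We may therefore choose
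\[
\theta_{a\ell}=\begin{cases}
K^{-1/2}&\text{on heavy edges,}\\
(1-3K^{-1/4})/K&\text{on the other edges of balanced variables,}\\
0&\text{on all remaining edges.}
\end{cases}
\]
A heavy edge has $r_{a\ell}\ge K^{-3/4}/7>2L/K$, so its variable may be disregarded too.

Consider a balanced variable with no heavy edge. By Eq.~(\ref{balanced}), each of its edges satisfies
\[
r_{a\ell}=\eta_{a\ell}\theta_{a\ell}f_\ell\,(1+O(1/K))\ge-\kappa\ln(1-\eta_{a\ell}),\qquad\kappa=\frac{1-CK^{-1/4}}{2K},
\]
with $C$ an absolute constant. Put $\pi_\ell=\prod_{a\ni\ell}(1-\eta_{a\ell})\in(0,1)$, which agrees with the earlier notation at an SP fixed point, and define $\Lambda$ by $e^{-2\Lambda}=\pi_\ell\pi_{\bar\ell}$. Then
\begin{equation}
\varphi_i\le I_i-D_\ell-D_{\bar\ell}-2\kappa\Lambda.\label{onevar}
\end{equation}
In both cases below we use the elementary bound
\begin{equation}
Ae^{-\Lambda}+2\kappa\Lambda\ge2\kappa\left(1+\ln\frac{A}{2\kappa}\right)\qquad(A>0).\label{min}
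\end{equation}

{\bf Arbitrary beliefs.} Relative entropy cannot increase when we record only whether $U_\ell=0$. Given $F_\ell=0$, this event means $s_i=*$, and under the product of the conditional marginals it has probability $\pi_\ell$. With $\rho$ the probability of $s_i=*$, we get
\[
D_\ell\ge-H(s_i|F_\ell)-\rho\ln\pi_\ell-f_{\bar\ell}\ln(1-\pi_\ell).
\]
Equation~(\ref{Ialt}) and Gibbs' inequality now give
\begin{align*}
I_i-D_\ell-D_{\bar\ell}
&\le H(s_i)+f_{\bar\ell}\ln(1-\pi_\ell)+f_\ell\ln(1-\pi_{\bar\ell})+\rho\ln(\pi_\ell\pi_{\bar\ell})\\
&\le\ln(2-\pi_\ell-\pi_{\bar\ell}+\pi_\ell\pi_{\bar\ell})\\
&\le\ln(2-2e^{-\Lambda}+e^{-2\Lambda}).
\end{align*}
Hence $\ln2-\varphi_i\ge e^{-\Lambda}(1-e^{-\Lambda}/2)+2\kappa\Lambda$. If $e^{-\Lambda}>4L/K$, this exceeds $2L/K$. Otherwise Eq.~(\ref{min}) applies with $A=1-2L/K$ and gives $\ln2-\varphi_i\ge(L+1-o(1))/K$. This is the upper bound in Eq.~(\ref{supB}).

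{\bf SP fixed points.} Here conditional independence forces $\rho=(1-f_\ell)\pi_\ell$ for both literals. By Eq.~(\ref{balanced}), $\rho=(1/2+o(1))e^{-\Lambda}$ and $\rho=o(1)$, so $\Lambda\ge1$. Moreover
\[
I_i=H(F_{\bar\ell})-H(F_{\bar\ell}|F_\ell)\le\ln2+\rho\ln\pi_\ell.
\]
Averaging over the two literals and using Eq.~(\ref{onevar}), we find
\[
\ln2-\varphi_i\ge\left(\tfrac12-o(1)\right)\Lambda e^{-\Lambda}+2\kappa\Lambda.
\]
For $1\le\Lambda\le L-2$ the first term exceeds $2L/K$. For $\Lambda>L-2$ we apply Eq.~(\ref{min}) with $A=(1/2-o(1))L$ and obtain $(L+\ln L+1-\ln2-o(1))/K$. This is the upper bound in Eq.~(\ref{supSP}).

\subsection{Clusters on graphs without short loops}

The gap between Eqs.~(\ref{supSP}) and~(\ref{supB}) is occupied by actual solutions. Since our upper bound holds for every formula, a first moment calculation is enough to show this. The calculation is of the kind used for atypical frozen solutions in~\cite{BDSZ}.

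Fix $K$ and include each of the $2^K\binom NK$ clauses of length $K$ independently with probability $q$, where
\[
(1-q)^{\binom{N-1}{K-1}}=1/K.
\]
An assignment $\sigma\in\{-1,1\}^N$ is an isolated solution when the $\binom NK$ clauses it violates are absent and each variable receives at least one of its $\binom{N-1}{K-1}$ possible supports. These $N+1$ sets of clauses are disjoint. The expected number of isolated solutions is therefore exactly
\[
\mathcal N=\left[2(1-1/K)K^{-1/K}\right]^N.
\]

Condition on $\sigma$ being an isolated solution. Any $m$ distinct clauses are then all present with probability at most $(2q)^m$. As $q\le L/\binom{N-1}{K-1}$, the expected number of cycles through $m$ clauses in the factor graph is at most
\[
\left[N\,2^K\binom{N-2}{K-2}\,2q\right]^m\le(2^{K+1}KL)^m.
\]
For a small $c=c(K)>0$, the sum over $m\le c\ln N$ is at most $\sqrt N/2$. With conditional probability at least $1/2$ there are thus at most $\sqrt N$ of these short cycles. Summing over $\sigma$ shows that some formula has at most $\sqrt N$ short cycles and at least $\mathcal N/2$ isolated solutions.

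Delete one clause from each short cycle, and let $W$ be the set of variables of the deleted clauses, so that $|W|\le K\sqrt N$. A fraction at least $2^{-|W|}$ of the isolated solutions agree on $W$. Add unit clauses imposing their common values. These solutions remain isolated, because the variables in $W$ are supported by the unit clauses and no other variable has lost a clause. No cycle is created.

Finally, $\ln\mathcal N/N=\ln2-(L+1+O(1/K))/K$. Comparison with Eq.~(\ref{supSP}) leaves a gap of at least $(\ln L-\ln2-o(1))/K$ per variable. Since $\ln 2<1$, this proves {\bf (III)}.

\section{The true number of covers}

The lower bounds in {\bf (IV)} come from one explicit formula. Label $n$ variables by the residues modulo $n$ and let $k=\lceil2n/3\rceil$. Following Graham and Sloane~\cite{GS}, sort the $k$-element sets of variables by the sum of their labels modulo $n$, and let $\mathcal A$ be a largest class. Then $|\mathcal A|\ge\binom nk/n$. Exchanging a single element changes the sum, so $|A'\setminus A|\ge2$ for distinct $A,A'\in\mathcal A$.

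For each $A\in\mathcal A$ impose $\prod_{i\in A}s_i=1$, written as $2^{k-1}$ clauses of length $k$. Now choose one $A$, give its variables values with product $1$, and set all other variables to $*$. The clauses on $A$ are satisfied, and each variable of $A$ is supported because flipping it violates one of them. Every other clause contains at least two $*$ literals. This configuration is a cover, and Stirling's formula gives
\begin{equation}
Z\ge\frac{2^{k-1}}{n}\binom nk=\Theta\!\left(\frac{3^n}{n^{3/2}}\right).\label{block}
\end{equation}
For $n=\lfloor3K/2\rfloor$ we have $k=K$ and $\ln Z/n\ge\ln3-(\ln K+O(1))/K$. The number of covers multiplies over disjoint copies, so the same rate holds for arbitrarily large formulas. The upper bounds in {\bf (IV)} are proved in Appendix~\ref{appC}.

One might hope to bring the count below $2^n$ by discarding the covers that extend to no solution, called spurious in~\cite{BZ}. A variation of the example shows that this fails. Each cover counted in Eq.~(\ref{block}) describes a subcube of $2^{n-k}$ assignments. Flipping one of its assigned variables gives a neighboring subcube, which is exactly the set forbidden by the corresponding supporting clause.

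Mark each assignment independently with probability $2^{k-n}/n$. Retain a cover if its subcube contains a mark and none of its $k$ neighbors does. These $k+1$ subcubes are disjoint, so this has probability at least $(1-k/n)/(2n)$. Keep only the clauses that support a literal of a retained cover. The retained covers are covers of the new formula, and all marked assignments satisfy it. Some formula therefore has $\Omega(3^n/n^{5/2})$ covers that extend to solutions.

\section{Discussion and Conclusions}

The equality between complexity and Bethe entropy found in~\cite{BZ} holds at every SP fixed point. We have shown that for large $K$ it cannot be extended to an equality with the largest Bethe entropy or with the true entropy, since the three quantities have different extremal growth rates.

Equation~(\ref{identity}) explains both gaps. The Bethe approximation credits each variable only with the information shared by two bits, so it cannot reach the entropy $\ln3$ that covers can have. SP adds the restriction $D_\ell=0$, which ties the frequency of $*$ to the number of supports. That restriction is the origin of the term $\ln\ln K$.

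The extremal formulas for SP are familiar ones. The regular examples of Appendix~\ref{appB} have $(2^K/K)(\ln K+\ln\ln K+1-\ln2+o(1))$ clauses per variable. To this accuracy, that is the density at which a non-trivial SP solution is predicted to appear in random $K$-SAT~\cite{MMZ}. By Eq.~(\ref{supSP}), no choice of degrees, signs, loops or fixed point raises the complexity per variable above its value there by more than $o(1/K)$.

Our bounds also apply to the true number of covers of random lifts. Vontobel~\cite{V} proved that $\exp(\max B)$ is the upper limit, as $m\to\infty$, of the $m$-th root of the mean number of valid configurations on a random $m$-fold lift of the factor graph. Here the valid configurations are the covers of the lifted formula. The excess in {\bf (IV)} thus disappears under large random lifts. We do not know whether a specially constructed formula of large girth can have more than $2^N$ covers.

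Two constants remain undetermined. The coefficient of $\ln K/K$ in Eq.~(\ref{supZ}) is located only between $2/3$ and $1$. For a fixed small $K$ such as $K=3$, statement {\bf (I)} bounds the supremum of $\Sigma/N$, but we do not know its exact value.

\appendix

\section{Reduction of the Bethe entropy}
\label{appA}

{\bf Proof that $S\le B$.} Write $e_{ai}$ for the edge state $e_{a\ell}$, where $\ell$ is the literal of $i$ in $a$. Both $F_a$ and $e_{ai}$ are functions of $t_a$, and $e_{ai}$ is a function of $F_a$. Hence
\begin{equation}
H(t_a)\le H(F_a)+\sum_{i\in a}H(s_i|e_{ai}).\label{A1}
\end{equation}
Similarly $(U_\ell,U_{\bar\ell})$ is a function of $T_i$ and determines every $(s_i,e_{ai})$, so
\begin{equation}
H(T_i)\le H(U_\ell,U_{\bar\ell})+\sum_{a\ni i}H(t_a|s_i,e_{ai}).\label{A2}
\end{equation}
In the last sum, $H(t_a|s_i,e_{ai})=H(t_a)-H(e_{ai})-H(s_i|e_{ai})$. Now write Eq.~(\ref{S}) as
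\[
S=\sum_aH(t_a)+\sum_i\Big[H(T_i)-\sum_{a\ni i}H(t_a)\Big].
\]
Apply Eq.~(\ref{A1}) to the first sum and Eq.~(\ref{A2}) to the second. The terms $H(s_i|e_{ai})$ cancel, leaving $S\le B$.

{\bf Proof that $\Sigma=B$.} This is the identity of~\cite{BZ} in reduced variables; we include the calculation for completeness. At a variable, take independent bits $U_{a\ell}$ with means $\eta_{a\to\ell}$, for both literals, and condition on $U_\ell=0$ or $U_{\bar\ell}=0$. This event has probability $w_i$. Given $F_\ell=0$, that is $U_{\bar\ell}=0$, the bits of $U_\ell$ keep their independent law. At a clause, take independent bits $F_\ell$ with means $\gamma_{\ell\to a}$ and condition on their not all being one. This event has probability $z_a$.

Fix an edge, with messages $\eta,\gamma$, and let $x\ge w_i>0$ be the denominator in Eq.~(\ref{SP}). On the clause side, the edge states $(0,0)$, $(0,1)$, $(1,0)$ have unnormalized weights
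\[
(1-\gamma)(1-\eta),\qquad(1-\gamma)\eta,\qquad\gamma(1-\eta),
\]
whose sum is $1-\gamma\eta=z_a$. On the variable side they have the same weights multiplied by $x$. Thus $w_i=xz_a$, so $z_a>0$, and the two laws agree on the edge.

If a product law $Q$ is conditioned on an event of probability $z$, the resulting entropy is $\ln z-\mathbb E\ln Q$. The last term is a sum of cross entropies, one for each coordinate. Let $h^U$ and $h^F$ be the cross entropies of $U_{a\ell}$ and $F_\ell$ against the Bernoulli laws with means $\eta$ and $\gamma$. Summing over the incident edges, we have
\[
H(U_\ell,U_{\bar\ell})=\ln w_i+\sum h^U,\qquad H(F_a)=\ln z_a+\sum h^F,\qquad H(e_{a\ell})=\ln z_a+h^U+h^F.
\]
The cross entropies cancel in Eq.~(\ref{B}), and what remains is Eq.~(\ref{Sigma}).

\section{Regular factor graphs}
\label{appB}

Consider a formula in which each clause has $K$ literals and each literal occurs $d$ times, so that there are $2dN/K$ clauses. Such formulas exist with arbitrarily large girth: take a bipartite graph of large girth with degrees $2d$ and $K$, and negate half of the occurrences of each variable. As before, $L=\ln K$.

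{\bf Lower bound in Eq.~(\ref{supSP}).} For constant messages, Eq.~(\ref{SP}) becomes $\eta=\gamma^{K-1}$ and $\gamma=(1-\pi)/(2-\pi-\eta)$, with $\pi=(1-\eta)^d$. Equivalently,
\begin{equation}
\pi=\frac{1-2\gamma+\gamma^K}{1-\gamma},\qquad d=\frac{\ln\pi}{\ln(1-\gamma^{K-1})}.\label{regular}
\end{equation}
We obtain a fixed point whenever this expression for $d$ is a positive integer. Set $2\gamma=1-y/(KL)$ with $1\le y\le2$. Uniformly in $y$,
\begin{align*}
\Lambda:=-\ln\pi&=L+\ln L-\ln2-\ln y+O(1/K),\\
d&=2^{K-1}\left(L+\ln L-\ln2+y-\ln y+o(1)\right).
\end{align*}
The function $y-\ln y$ is strictly increasing on $[1,2]$, and $d$ is continuous in $y$. For every fixed $\delta>0$ and large $K$, the value $d$ therefore passes through an integer as $y$ ranges over $[1,1+\delta]$. We can thus choose $y=1+o(1)$ with $d$ an integer.

By Eq.~(\ref{regular}), $-d\ln(1-\gamma^K)=\Lambda\gamma(1+O(2^{-K}))$. Since $\pi=o(1/K)$, Eq.~(\ref{Sigma}) gives
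\begin{align*}
\frac\Sigma N&=\ln(2-\pi)-\Lambda+\left(1-\frac1K\right)\left(1-\frac{y}{KL}\right)\Lambda+o(1/K)\\
&=\ln2-\frac{L+\ln L+1-\ln2+o(1)}{K}.
\end{align*}

{\bf Lower bound in Eq.~(\ref{supB}).} Let $d=\lceil2^{K-1}L\rceil$. We build beliefs in which $s_i$ is uniform on $\{-1,1\}$, so that $I_i=\ln2$.

At a clause we use the balanced law of Achlioptas and Peres~\cite{AP}. Take independent bits $F_\ell$ with mean $\gamma$, conditioned on not all being one, where $\gamma=1/2+O(2^{-K})$ solves $2\gamma=1+\gamma^K$. Each literal is then false with probability $1/2$. Given that it is true, the clause supports it with probability $\eta=\gamma^{K-1}$, and $d\eta=L+o(1)$.

At a variable, choose the true literal $\ell$ uniformly. Let $U_\ell$ consist of $d$ independent bits with mean $\xi$, conditioned on $U_\ell\ne0$. The laws agree on the edges if
\[
\frac{\xi}{1-(1-\xi)^d}=\eta.
\]
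Throughout the interval $(1-2/K)\eta\le\xi\le\eta$ we have $(1-\xi)^d=(1+o(1))/K$. The left side is below $\eta$ at the first endpoint and above it at the second, so the interval contains a solution.

Among product laws, the product of the marginals minimizes the relative entropy. Comparing with the unconditioned bits gives
\[
D_a\le-\ln(1-\gamma^K),\qquad D_\ell\le-\tfrac12\ln\left(1-(1-\xi)^d\right).
\]
Equation~(\ref{identity}) yields $B/N\ge\ln2-(L+1+o(1))/K$.

It remains to pass to full beliefs. As there are no $*$ values, $F_a$ determines $t_a$. To generate $T_i$, draw $(U_\ell,U_{\bar\ell})$ and then draw the tuples $t_a$ independently, each conditioned on its edge state. Equations~(\ref{A1}) and~(\ref{A2}) are then equalities, so $S=B$.

\section{Upper bounds on the number of covers}
\label{appC}

We identify a cover with its set $X$ of true literals. For each $\ell\in X$ fix a supporting clause, and call the negations of its other literals the \emph{parents} of $\ell$. They belong to $X$. By requirement (a), any cover that contains all the parents of $\ell$ also contains $\ell$. In particular,
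\begin{equation}
|X\setminus Y|\ne1\qquad\text{for all covers }X,Y.\label{diff}
\end{equation}

{\bf Unrestricted clause length.} Families of sets with property~(\ref{diff}) were studied by Leader and Long~\cite{LL}. We adapt their random ordering argument to signed sets. By Hoeffding's inequality, only $3^Ne^{-\Omega(N)}$ configurations have size outside $[0.6N,0.7N]$. From now on consider only covers with size in this interval.

Choose a uniform assignment $\sigma$, list its $N$ true literals in uniform random order, and let $R_j$ be the set of the first $j$. For a cover $X$ of size $m$, let $E_X$ be the event that $R_{m-1}\subset X$ and that the remaining literal $\ell_X$ of $X$ is false under $\sigma$. Then
\[
\Pr(E_X)=\frac{m}{2}\left[\binom N{m-1}2^{m-1}\right]^{-1}=\Omega\!\left(\frac{N^{3/2}}{3^N}\right),
\]
because $\max_j\binom Nj2^j=O(3^N/\sqrt N)$.

Suppose that $E_X$ and $E_Y$ both occur, with $X\ne Y$ and $|X|\le|Y|$. Then $X\setminus\{\ell_X\}\subset Y$, so $\ell_X\in Y$ by Eq.~(\ref{diff}). Since $\ell_X$ is false under $\sigma$, it equals $\ell_Y$. Consequently $Y=R_{|Y|-1}\cup\{\ell_X\}$ and $|Y|>|X|$.

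Fix $j$ with $m<j\le0.7N$, and condition on $E_X$ and on the first $j-2$ literals of the list. By Eq.~(\ref{diff}), at most one choice of the next literal makes $R_{j-1}\cup\{\ell_X\}$ a cover. The next variable is uniform among at least $0.3N$ candidates, so this choice has probability at most $1/(0.3N)$. There are at most $0.1N$ values of $j$.

Given $E_X$, with probability at least $2/3$ no event $E_Y$ with $|Y|>|X|$ occurs. The events ``$E_X$ occurs, and no $E_Y$ with $|Y|>|X|$ does'' are disjoint for distinct $X$. Hence $\sum_X\Pr(E_X)\le3/2$, which gives $Z=O(3^N/N^{3/2})$.

{\bf Clauses of length at most $K$.} We use the coding idea of~\cite{PPZ}, with an additional saving because the positions of omitted literals need not be recorded. Fix a cover $X$, in which each literal has at most $K-1$ parents. Give its literals independent uniform labels in $[0,1]$. Let $V$ consist of the literals whose label is smaller than $\delta=L/K$ and smaller than the labels of all their parents. Then
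\[
\Pr(\ell\in V)\ge\int_0^\delta(1-t)^{K-1}dt\ge\frac{1-1/K}{K}.
\]
Each value $V_0$ of $V$ has probability at most $\delta^{|V_0|}$. Therefore
\[
H(V)\ge\mathbb E|V|\,\ln(1/\delta)\ge b|X|,\qquad b=\frac{1-1/K}{K}\ln\frac KL,
\]
and $X\setminus V$ takes at least $e^{b|X|}$ different values.

Any cover containing $X\setminus V$ contains $X$. Indeed, if we go through $V$ in decreasing order of labels, all the parents of each literal have already been recovered when we reach it. Two distinct covers thus cannot produce the same set $X\setminus V$, since each would contain the other. There are $3^N$ consistent sets of literals, so
\[
\sum_Xe^{b|X|}\le3^N.
\]
Take $\varepsilon=K^{-1/3}$. Apply this inequality to the covers with $|X|\ge(2/3-\varepsilon)N$ and Hoeffding's inequality to the others. For large $K$ we get
\[
Z\le3^N\left(e^{-b(2/3-\varepsilon)N}+e^{-2\varepsilon^2N}\right)\le2\cdot3^Ne^{-b(2/3-\varepsilon)N}.
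\]
Applying the bound to many disjoint copies of the formula removes the factor $2$. As $b=(1-o(1))L/K$, this is the upper bound in Eq.~(\ref{supZ}).

\end{document}
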